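# Information Rents of Agents Who Plan Their Exit by Date

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic adverse selection model of Zhang and Zhu (2023), an agent values participation by choosing the best deterministic date to quit, and he chooses again in the next period. We ask how much a principal can earn from such an agent when he optimizes all his future regular actions together with the date. The principal has a public random signal and faces no cap on fees. Consider any finite-horizon, one-agent Markov game with bounded quasilinear payoffs, a null task and a final idle period. We show that her optimal profit equals her optimal profit from an agent who treats each contract as final but may be offered a better one in every period. We solve this problem in closed form when the reward is bilinear, the cost is proportional to the state, and the state has independent bounded multiplicative shocks with increasing generalized failure rates. With stationary data, positive gains from trade and a shock density that is positive and finite at the top of its support, the profit falls short of the first best by an explicit constant times $(1+o(1))\ln T$. Against an agent who stops optimally, the shortfall is linear in the horizon $T$.

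## 1 Introduction

Subscriptions, insurance policies and employment contracts are long relationships in which one party keeps receiving private information and may leave. When that party is fully rational, optimal contracts are well understood in regular environments (Baron and Besanko, 1984; Kakade et al., 2013; Pavan et al., 2014). The agent earns a rent on his initial information, while the privacy of his later information earns him nothing (Eső and Szentes, 2017). If shocks are permanent and multiplicative, the initial distortion never fades (Bergemann and Strack, 2015), and the principal loses a fixed share of every period's surplus.

The decision to leave is usually modeled as optimal stopping. Kruse and Strack (2015) implement cutoff stopping rules by posted prices, and Zhang and Zhu (2022) couple stopping with reporting. Zhang and Zhu (2023) build a multiagent model in which quitting is an *off-menu action*, priced by an *off-switch function* of the public history. Their agent computes the expected payoff from quitting at each fixed date and takes the largest. We call him a *date planner*. The same maximum of expectations defines the retirement model of Stock and Wise (1990), whose predictions Lumsdaine et al. (1992) found comparable in accuracy to those of dynamic programming.

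Zhang and Zhu (2023) study when a given mechanism makes such agents obedient. They observe that their envelope formula contains the planned date, which obstructs the first-order approach, and they do not solve for an optimal mechanism. In this paper we ask: **what information rent does a date planner keep when the principal designs for him?** To our knowledge, this question has not been studied.

Other departures from the standard model are known to help a principal. Naive consumers can be charged for mispredicting their behavior (DellaVigna and Malmendier, 2004; Eliaz and Spiegler, 2006). Ahn et al. (2026) extract almost the whole surplus from non-expected-utility buyers through compound lotteries. Agrawal et al. (2018) study buyers with an exogenously limited lookahead. Our agent is risk neutral, knows the mechanism and can look to the end of the game. His realized expected payoff is never below the one he planned. His effective lookahead, however, turns out to be the principal's choice.

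### 1.1 Summary of Main Results

The main tool is the *fixed-term transformation*. Every contract receives an expiry date, with a large fee for leaving at any other date. New offers change that date, but with a small probability they stop arriving. An agent who cannot make his exit contingent on their arrival must plan to leave when his current contract expires. He therefore attaches no value to future offers, and he reveals his state without regard to how they will be priced.

Theorem 1 shows that this is all the principal can exploit. With a public signal, uncapped fees and one idle period at the end, her problem is equivalent to one of *unforeseen improving offers*.

Theorem 2 solves that problem under proportional shocks (Condition 1). The classical virtual value $s_t(1-Y_1)$ is replaced by $s_t(1-Y_t)$, where

$$Y_t=\min\{\lambda_t(\omega_t),\ \Gamma_t(Y_{t-1})\}.$$

Here $\lambda_t(\omega_t)$ is the inverse elasticity at the current shock, and $\Gamma_t$ is an explicit function. Under a common linear cost the idle period is unnecessary (Corollary 1). For example, with zero cost and shocks uniform on $[0,2]$, the surplus is $T$ and the classical optimum is $T/2$. The optimum against a date planner is

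$$\tfrac12+\tfrac23+\dots+\tfrac{T}{T+1}.$$

Theorem 3 gives the logarithmic shortfall and its constant for stationary data with a positive, finite density at the top.

Sections 2 and 3 set up the model, and Section 4 proves the equivalence. Sections 5 and 6 derive the optimum and the size of the rent. Section 7 replaces the signal by a second agent and treats one-shot deviations. Proofs are in the appendices.

## 2 Preliminaries and Setup

Spaces are standard Borel. The data of each game, mechanism or scheme are Borel, its payoffs are bounded, and action rules are universally measurable. In such a finite-horizon control problem, the optimal value is universally measurable and satisfies the Bellman recursion (Bertsekas and Shreve, 1978, Chapter 8). Consequently, the continuation of an optimal rule is almost surely optimal.

### 2.1 Base Game Model

**Event model.** A base game $\mathcal G$ has periods $1,\dots,T$ and one agent. In period $t$ he privately observes a state $s_t\in S_t$. He then quits for good or takes a *regular action* $a_t$, which consists of a task $x_t$ and a payoff-irrelevant label, such as a report.

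A public signal $\xi_t$ is announced at the end of the period. Signals are uniform on $[0,1]$ and independent of each other and of all shocks. They stand in for the other agents' actions in Zhang and Zhu (2023). The history $h_t$ lists past actions and signals.

**State-dynamic model.** The law of $s_1$ is given, and $s_{t+1}=\kappa_{t+1}(s_t,x_t,\omega_{t+1})$ with independent shocks.

**Reward model.** The agent receives $u_t(s_t,x_t)$ and the principal bears a cost $C_t(s_t,x_t)$. Both vanish after exit and at a *null task* $x=0$. Payoffs are quasilinear and additive over time.

We write $\mathcal G^+$ for $\mathcal G$ followed by an *idle period* $T+1$, whose only regular action is the null task.

## 3 Problem Formulation

### 3.1 Dynamic Delegation Mechanism

The principal commits to a mechanism with three components:

- a nonempty menu of actions at each history;
- a coupling policy $\rho_t(a_t,h_t)$, paid to the agent when he acts;
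- an off-switch function $\phi_t(h_t)$, paid to him when he quits.

Entry is voluntary, so $\phi_1\ge0$. If $\bar T$ is the last period of the game, then $\phi_{\bar T+1}=0$. The principal's *profit* is the expectation of her net receipts less her costs. The agent's *rent* is his expected total payoff.

### 3.2 The Agent's Dynamic Decision-Making

A *plan* in period $t$ consists of a deterministic date $L\in\{t,\dots,\bar T+1\}$ and a non-anticipating rule $\pi$ for choosing from the menus before $L$. Its *prospect* is

$$G_t(L,\pi\mid s_t,h_t)=\mathbb E_\pi\Big[\sum_{j=t}^{L-1}(u_j+\rho_j)+\phi_L(h_L)\ \Big|\ s_t,h_t\Big].$$

We write $P_t^L=\sup_\pi G_t(L,\pi\mid\cdot)$.

**Definition 1 (Date Planner).** In every period in which he is present, a *date planner* almost surely selects a plan of maximal prospect and carries out its first step. Ties are broken as the principal wishes.

Let $\mathsf P(\mathcal G)$ be the supremum of profit over mechanisms that admit such behavior. Let $\mathsf B(\mathcal G)$ be the classical benchmark, in which $L$ may be any stopping time.

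**Remark 1.** Zhang and Zhu (2023) describe agents who plan regular actions and exit together. They test obedience only against changes of the date and of the current action. Definition 1 allows all changes of plan. The difference matters, and Section 7.2 treats the weaker test.

## 4 Fixed-Term Transformation

### 4.1 Unforeseen Offers

A *contract* from period $t$ consists of menus and transfers for periods $t,\dots,T$, with no exit. Its *value* at state $s$ is the supremum of the agent's expected payoff from it. The *null contract* has only the null task and no transfers.

**Definition 2 (Offer Scheme).** An *offer scheme* assigns a contract $c_t(h_t)$ to each period and history.

- $N_t(s)$ is the value of $c_t(h_t)$, and $N_t(a\mid s)$ is its value when the first action is $a$.
- $O_t(s)$ is the value of the *inherited contract*, which is what remains of $c_{t-1}(h_{t-1})$ after $(a_{t-1},\xi_{t-1})$. The inherited contract in period 1 is null, and $O_{T+1}=0$.

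The scheme must satisfy

$$D_t(s):=N_t(s)-O_t(s)\ge0\qquad\text{for all }s\in S_t.$$

In period $t$ the agent takes the first action of an optimal rule for $c_t(h_t)$ and receives that contract's period-$t$ transfer. Ties again favor the principal.

Let $\mathsf U(\mathcal G)$ be the supremum of profit over offer schemes.

### 4.2 Fixed Terms

Fix a scheme, and let $\bar T\in\{T,T+1\}$ be the last period of the game. An *expiry rule* consists of $e_0=1$ and dates $e_t=e_t(a,h_t)\in\{t+1,\dots,\bar T+1\}$ with two properties.

- **(E1)** After the first action $a$, the contract $c_t(h_t)$ is null from period $e_t$ on.
- **(E2)** If $e_t(a,h_t)=e_{t-1}$, then $N_t(a\mid s)\le O_t(s)$ for all $s$.

Thus any real improvement must move the expiry date.

Let $K$ bound the sum of the absolute rewards and contract transfers along any path. Choose $\varepsilon\in(0,1)$ and $M>2K/\varepsilon$. In the *fixed-term mechanism*, the agent always holds a contract and an expiry date $e$. Initially he holds the null contract, $e=1$, and offers are *open*. In period $t$ he has three choices.

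- **Quit.** The off-switch is $\phi_t=-M\,\mathbf 1\{t<e\}$.
- **Decline.** He acts under the contract he holds, and pays the fee $M$ if $t\ge e$. Offers close for good.
- **Accept**, if offers are open. He takes a first action $a$ of $c_t(h_t)$ and then holds the rest of that contract, with expiry $e_t(a,h_t)$. Offers then close for good with probability $\varepsilon$, and for sure if $t=T$.

The signal is split into two independent uniform variables, one for the scheme and one for closing.

**Lemma 1.** *In the fixed-term mechanism there is date-planner behavior under which no fee is paid and, with probability at least $1-T\varepsilon$, all tasks and transfers are those of the scheme.*

**Theorem 1.** *For every base game of Section 2,*

$$\mathsf B(\mathcal G)\le \mathsf P(\mathcal G)\le \mathsf P(\mathcal G^+)=\mathsf U(\mathcal G).$$

Lemma 1 turns the planned date into an instrument of the principal, and Theorem 1 removes dates from her problem altogether. One idle period suffices however long the game is, because successive offers can alternate between the expiry dates $T+1$ and $T+2$.

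## 5 Optimal Mechanism under Proportional Shocks

**Condition 1.** Tasks lie in $[0,1]$, and the following hold.

1. $s_t=\omega_1\cdots\omega_t$, with $s_0=1$ and independent shocks of mean one.
2. The shock $\omega_t$ has distribution function $W_t$ and density $w_t$. The density is positive on $(\underline\omega_t,\bar\omega_t)$ and zero elsewhere, where $0\le\underline\omega_t<\bar\omega_t<\infty$.
3. The function $\lambda_t(\omega)=\dfrac{1-W_t(\omega)}{\omega w_t(\omega)}$ is nonincreasing on that interval.
4. $u_t(s,x)=b_tsx$ and $C_t(s,x)=sk_t(x)$, where $b_t>0$ and $k_t\ge0$ is continuous with $k_t(0)=0$.

Part 3 is the increasing generalized failure rate property (Lariviere, 2006). Drift and discounting can be absorbed in $b_t$ and $k_t$. We take $S_t=[0,\bar s_t]$ with $\bar s_t=\bar\omega_1\cdots\bar\omega_t$. We set $\lambda_t=\infty$ on $[0,\underline\omega_t]$ and $\lambda_t=0$ on $[\bar\omega_t,\infty)$.

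### 5.1 The Distortion Process

Write $\mathbb E^*[Z]=\mathbb E[s_TZ]$, with associated probability $\mathbb P^*$. If $Z$ is determined by period $t$, then $\mathbb E^*[Z]=\mathbb E[s_tZ]$. Under $\mathbb P^*$ the shocks are independent, with densities $\omega w_t(\omega)$. For $y\in[0,1]$ define

$$\psi_t(y)=\mathbb E^*\min\{\lambda_t(\omega_t),y\},\qquad \Gamma_t(y)=\max\{z\in[0,1]:\psi_t(z)\le y\}.$$

The function $\psi_t$ is continuous and nondecreasing, with $0\le\psi_t(y)\le y$. Hence $\Gamma_t$ is nondecreasing, and

$$\Gamma_t(y)\ge y,\qquad \psi_t(\Gamma_t(y))=\min\{y,\psi_t(1)\},\qquad \Gamma_t(y)=1\ \text{ if }y\ge\psi_t(1).\tag{1}$$

The *distortion process* is

$$Y_0=1,\qquad Y_t=\min\{\lambda_t(\omega_t),\Gamma_t(Y_{t-1})\}.$$

**Proposition 1.** *Under Condition 1, every offer scheme leaves the agent a rent of at least $\sum_t\mathbb E^*[Y_tb_tx_t]$, where $x_t$ is the task he performs.*

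Proposition 1 takes the place of the rent formula of Myerson (1981). One process $Y$ works for all schemes, including those with options, refunds and lotteries. Each period is a screening problem with a type-dependent outside option, as in Jullien (2000), except that the principal designed that option one period earlier.

### 5.2 The Optimal Profit

For $y\in[0,1]$ let

$$v_t(y)=\max_{x\in[0,1]}\{(1-y)b_tx-k_t(x)\},$$

and let $X_t(y)$ be the smallest maximizer. It is nonincreasing, with $X_t(1)=0$. It is also right-continuous, because limits of maximizers are maximizers. The first-best surplus is $\sum_tv_t(0)$.

**Theorem 2.** *Under Condition 1,*

$$\mathsf P(\mathcal G^+)=\mathsf U(\mathcal G)=\sum_{t=1}^T\mathbb E^*[v_t(Y_t)],\qquad\text{whereas}\qquad \mathsf B(\mathcal G)=\sum_{t=1}^T\mathbb E^*[v_t(Y_1)].$$

*The scheme below attains $\mathsf U(\mathcal G)$, with tasks $x_t=X_t(Y_t)$.*

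The formula for $\mathsf B$ is classical and is included for comparison. It does not involve the later shocks. Against a date planner they matter: a high shock lowers the distortion, which then drifts upward until the next high shock.

**The optimal scheme.** Let $\Gamma_{t,j}=\Gamma_j\circ\dots\circ\Gamma_{t+1}$, with $\Gamma_{t,t}$ the identity. The *schedule of level $y$* prescribes the task $X_j(\Gamma_{t,j}(y))$ in each period $j\ge t$. At state $s$ it is worth $sQ_t(y)$ to the agent, where

$$Q_t(y)=\sum_{j=t}^Tb_jX_j(\Gamma_{t,j}(y))=b_tX_t(y)+Q_{t+1}(\Gamma_{t+1}(y)).\tag{2}$$

The last term is zero for $t=T$. The function $Q_t$ is nonincreasing, and $Q_t(1)=0$.

Let $r_{t-1}$ and $y_{t-1}$ be the previous report and level, with $r_0=y_0=1$, and put $z=\Gamma_t(y_{t-1})$. The inherited contract is the schedule of level $z$. For a report $r\in S_t$ define

$$y(r)=\min\{\lambda_t(r/r_{t-1}),z\},\qquad \Delta(r)=Q_t(y(r))-Q_t(z),$$

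with $y(r)=z$ if $r_{t-1}=0$. Under $c_t$, an agent who reports $r$ receives the schedule of level $y(r)$ for the single immediate payment

$$r\Delta(r)-\int_0^r\Delta(r')\,dr'.$$

### 5.3 Linear Costs

Let $\Psi_t=\psi_1\circ\dots\circ\psi_t$.

**Corollary 1.** *Suppose Condition 1 holds with $k_t(x)=\gamma b_tx$ for a common $\gamma\in[0,1)$. Then no idle period is needed, and*

$$\mathsf P(\mathcal G)=\sum_{t=1}^Tb_t\big(1-\gamma-\Psi_t(1-\gamma)\big).$$

In this case the mechanism is a prepaid subscription. In each period the agent may extend it, at prices proportional to his previous report.

**Example.** Let $b_t=1$, $\gamma=0$, and let the shocks be uniform on $[0,2]$. Then $\lambda(\omega)=(2-\omega)/\omega$ and $\psi(y)=y/(1+y)$, so $\Psi_t(1)=1/(t+1)$. Therefore

$$\mathsf P(\mathcal G)=\sum_{t=1}^T\frac{t}{t+1},\qquad \mathsf B(\mathcal G)=\frac T2.$$

In period $t$, service for a period $t+d$ that is not yet covered costs $2\frac{d+1}{d+2}\,r_{t-1}$. The principal asks a high price for distant periods because she will have more chances to sell them. The date planner does not count on those chances.

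Iterating $\psi$ is the recursion of the Cayley–Moser stopping problem (Moser, 1956), and the extension rule resembles the inventory rule of Golabi (1985) for random purchase prices. The new point is that no mechanism does better.

## 6 Further Characterization of the Rent

**Theorem 3.** *Suppose Condition 1 holds with $b_t=1$ and $k_t=k$, so that $v_t=v$ and $X_t=X$, and suppose $X(0)>0$. Let $\omega_2,\omega_3,\dots$ have a common density that tends to $\bar w\in(0,\infty)$ at its upper endpoint $\bar\omega$. Then, as $T\to\infty$,*

$$Tv(0)-\mathsf P(\mathcal G^+)\ \sim\ \frac{2X(0)}{\bar\omega^{2}\,\bar w}\,\ln T,$$

*and the rent in the optimal scheme of Section 5.2 has the same asymptotics. In contrast, $Tv(0)-\mathsf B(\mathcal G)=cT$ for a constant $c>0$.*

The classical loss depends on the law of the initial state and not on the later shocks. To leading order, the loss against a date planner does not depend on that law at all. It consists almost entirely of rent, so the efficiency loss in the optimal scheme is $o(\ln T)$.

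## 7 Discussions

### 7.1 A Second Agent in Place of the Signal

The mechanisms of Zhang and Zhu (2023) are deterministic, and their actions carry no labels. With two agents, these restrictions cost nothing under Condition 1.

Consider $n\ge2$ agents with independent games $\mathcal G_i$ of the same length, followed by an idle period. The principal's profits add across agents. There are no signals or labels, and only tasks and exits are public. Each agent is a date planner who uses a Borel strategy and forecasts the others' play correctly. Off the equilibrium path, he takes their past actions at face value.

**Proposition 2.** *If each $\mathcal G_i$ satisfies Condition 1, the supremum of profit is $\sum_i\mathsf U(\mathcal G_i)$. It is approached by deterministic mechanisms in which, while offers are open, an agent's optimal current action is almost surely unique.*

### 7.2 One-Shot Deviations

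Suppose instead that the agent optimizes only the date and the current action, and assumes that his future regular actions will be obedient.

**Proposition 3.** *Assume Condition 1 and $T\ge2$. Suppose that $1-W_2(\beta\bar\omega_2)\ge c(1-\beta)$ for some $c>0$ and all $\beta\in[0,1]$. Under the one-shot test, some obedient mechanism for $\mathcal G^+$ earns the entire first-best surplus.*

The hypothesis holds in the uniform example, where Theorem 2 gives strictly less. The one-shot deviation principle therefore fails for date planners. Under the weaker test, tomorrow's truthful report verifies today's, much as correlated reports do in Crémer and McLean (1988).

### 7.3 Scope

Our mechanisms approach the optimum with fees of order $1/\varepsilon$, although these are never paid. We have not determined the exact optimum under a fixed cap on fees, for one agent without any randomization, or for agents whose rewards interact.

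## Appendix A Proof of Lemma 1

Call a plan *penalized* if it incurs a fee with probability at least $\varepsilon$. Its prospect is at most $K-\varepsilon M<-K$, which is below the value of every contract in the scheme.

*Offers closed.* Let the held contract have expiry $e\ge t$. By (E1), plans with date $e$ correspond to action rules for that contract, and they incur no fee. Hence $P_t^e$ is the value of the contract. Every other date incurs a fee for sure.

*Offers open.* The agent holds the inherited contract, with expiry $e=e_{t-1}\ge t$. We show by backward induction that $P_t^e=O_t$.

Consider plans that begin by accepting with action $a$, and let $e'=e_t(a,h_t)$.

- A plan whose date is not $e'$ is penalized, since offers close with probability at least $\varepsilon$.
- For the date $e'$, we have $P_{t+1}^{e'}=O_{t+1}$ whether or not offers close. This follows from the closed case and the induction hypothesis; after period $T$, only the closed case occurs. By the Bellman recursion, the supremum of these prospects is $N_t(a\mid s)$.

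Plans that begin by declining or quitting are valued as in the closed case. Now fix the date $e$. Not accepting gives $O_t$. Accepting with $e'=e$ gives at most $O_t$ by (E2), and accepting with $e'\ne e$ is penalized. Thus $P_t^e=O_t$, which completes the induction.

The same cases show that no plan is worth more than $\max\{O_t,N_t\}=N_t$. This bound is attained by the following plan: accept, follow the scheme's optimal rule for $c_t$, decline all later offers, and quit at expiry.

Let the agent select this plan in every period in which offers are open. Once they close, let him keep his last plan, which remains optimal almost surely. He never pays a fee. Play coincides with the scheme unless offers close early, which has probability at most $T\varepsilon$. ∎

## Appendix B Proof of Theorem 1

*Step 1: $\mathsf U(\mathcal G)\le\mathsf P(\mathcal G^+)$.* For any scheme, put $e_t=T+1$ for even $t\ge2$ and $e_t=T+2$ for odd $t$. Both (E1) and (E2) hold vacuously. Apply Lemma 1 and let $\varepsilon\to0$. Realized payoffs are bounded independently of $\varepsilon$, because no fee is paid, so the profit tends to that of the scheme.

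*Step 2: $\mathsf P(\mathcal G^+)\le\mathsf U(\mathcal G)$.* Fix a mechanism and a date planner's behavior in it. At each history at which he is present, define $c_t$ as follows. The first action names a date $L\in\{t,\dots,T+2\}$ in an extra label. The contract copies the mechanism's menus and coupling policy before $L$. In period $L$ it prescribes the null task and pays $\phi_L$, and afterwards it is null. A transfer due in the idle period is replaced by its expectation over $\xi_T$ and paid in period $T$. Once the agent names $L=t$, all later offers are null.

Then $N_t=\max_LP_t^L$, and in particular $N_1\ge\phi_1\ge0$. For $t<T$, if the named date is $L>t$, then $O_{t+1}=P_{t+1}^L\le N_{t+1}$. If it is $L=t$, then $O_{t+1}=N_{t+1}=0$. So this is an offer scheme, and the planner's plans are optimal rules for its contracts.

The resulting tasks and expected transfers are those of the mechanism, except for the idle period. There the planner collects the larger of $\phi_{T+1}$ and $\rho_{T+1}$, while the scheme pays the one he named. The scheme therefore earns at least as much.

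*Step 3: the remaining inequalities.* Setting the idle-period transfers to zero gives $\mathsf P(\mathcal G)\le\mathsf P(\mathcal G^+)$.

For an agent who stops optimally, a mechanism is a contract of nonnegative value in which quitting is a labeled null task followed by the null contract. Conversely, such a contract becomes a mechanism once we set $\phi_1=0$ and make later exit prohibitively costly. Hence $\mathsf B(\mathcal G)$ is the supremum over schemes that only repeat the inherited contract after period 1. For these schemes, $e_t=T+1$ is an expiry rule. Lemma 1 then gives $\mathsf B(\mathcal G)\le\mathsf P(\mathcal G)$. ∎

## Appendix C Proof of Proposition 1

**Lemma 2.** *Fix a period and omit its index. Let $z\in[0,1]$ and $Y=\min\{\lambda(\omega),z\}$.*

*(i) If $d\ge0$ is Lipschitz on $[\underline\omega,\bar\omega]$, then $\mathbb E^*[Yd'(\omega)]\le\mathbb E[d(\omega)]$. Equality holds if $d(\underline\omega)=0$ and $d'=0$ almost everywhere on $\{\lambda>z\}$.*

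*(ii) If $q$ is bounded and nondecreasing, then $\mathbb E^*[Yq(\omega)]\le\psi(z)\,\mathbb E^*[q(\omega)]$.*

*Proof.* (i) The function $\nu=\min\{1,z/\lambda\}$ is nondecreasing with values in $[0,1]$, and

$$\mathbb E^*[Yd']=\int_{\underline\omega}^{\bar\omega}\nu\,(1-W)\,d'\,d\omega.$$

For $\theta\in(0,1)$, the set $\{\nu>\theta\}$ is, up to an endpoint, a possibly empty interval $(p,\bar\omega)$. By Fubini's theorem and $d\ge0$,

$$\int_p^{\bar\omega}(1-W)\,d'\,d\omega=\mathbb E\big[(d(\omega)-d(p))\mathbf 1\{\omega>p\}\big]\le\mathbb E[d(\omega)].$$

Integrating over $\theta$ proves the inequality. In the equality case $\nu d'=d'$ almost everywhere, and we use the last identity with $p=\underline\omega$.

(ii) Let $\tilde\omega$ be an independent copy of $\omega$ under $\mathbb P^*$. Since $Y$ is nonincreasing, $(Y(\omega)-Y(\tilde\omega))(q(\omega)-q(\tilde\omega))\le0$. Take expectations and use $\mathbb E^*[Y]=\psi(z)$. ∎

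Now fix a scheme. In the Bellman recursion, the value of a contract is a supremum of functions of the form

$$s\mapsto b_tsx+\text{constant}+\mathbb E[V(s\omega_{t+1})],$$

where $V$ is the value of the remaining contract. By backward induction, every contract value is convex, nondecreasing and Lipschitz on $[0,\infty)$, with constant at most $\sum_jb_j$. Primes will denote right derivatives. Let $\mathbb E_t$ condition on everything up to and including the period-$t$ action.

*The rent.* Let $\rho_t$ be the period-$t$ transfer. Optimality of the action gives

$$N_t(s_t)=b_ts_tx_t+\rho_t+\mathbb E_t[O_{t+1}(s_{t+1})].$$

Take expectations and sum over $t$. Since $O_1=O_{T+1}=0$,

$$\text{rent}=\sum_t\mathbb E[D_t(s_t)].\tag{3}$$

*The new offer.* Condition on everything before $\omega_t$, and put $z=\Gamma_t(Y_{t-1})$. Lemma 2(i) with $d(\omega)=D_t(s_{t-1}\omega)$ gives

$$\mathbb E[D_t(s_t)]\ge\mathbb E^*[Y_tN_t'(s_t)]-\mathbb E^*[Y_tO_t'(s_t)].\tag{4}$$

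*The inherited contract.* Under the same conditioning, apply Lemma 2(ii) to $q(\omega)=O_t'(s_{t-1}\omega)$. We have $q\ge0$, and $\psi_t(z)\le Y_{t-1}$ by (1). Therefore

$$\mathbb E^*[Y_tO_t'(s_t)]\le\mathbb E^*[Y_{t-1}O_t'(s_t)]=:I_t.\tag{5}$$

*The envelope inequality.* An agent at state $s_t+\delta$, with $\delta>0$, can take the action chosen at $s_t$. By convexity of $O_{t+1}$,

$$N_t(s_t+\delta)-N_t(s_t)\ge\delta\,b_tx_t+\delta\,\mathbb E_t[\omega_{t+1}O_{t+1}'(s_{t+1})].$$

Divide by $\delta$, let $\delta\downarrow0$, multiply by $s_tY_t$ and take expectations. This yields

$$\mathbb E^*[Y_tN_t'(s_t)]\ge\mathbb E^*[Y_tb_tx_t]+I_{t+1}.\tag{6}$$

Together, (4)–(6) give

$$\mathbb E[D_t(s_t)]\ge\mathbb E^*[Y_tb_tx_t]+I_{t+1}-I_t.$$

Sum over $t$, and use (3) and $I_1=I_{T+1}=0$. ∎

## Appendix D Proof of Theorem 2

*Upper bound.* Profit is surplus minus rent. By Proposition 1, every scheme earns at most

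$$\sum_t\mathbb E^*[(1-Y_t)b_tx_t-k_t(x_t)]\le\sum_t\mathbb E^*[v_t(Y_t)].$$

*Attainment.* In the scheme of Section 5.2, $\Delta$ is nonnegative and nondecreasing, $O_t(s)=sQ_t(z)$, and

$$N_t(r\mid s)-O_t(s)=(s-r)\Delta(r)+\int_0^r\Delta\ \le\ \int_0^s\Delta,$$

with equality at $r=s$. So truthful reporting is optimal, and $D_t(s)=\int_0^s\Delta\ge0$. Under truthful reporting the level is $Y_t$ and the task is $X_t(Y_t)$. It remains to check equality in (4)–(6).

- In (4), $D_t$ vanishes at $s_{t-1}\underline\omega_t$, and $\Delta(s_{t-1}\omega)=0$ whenever $\lambda_t(\omega)>z$. This is the equality case of Lemma 2(i).
- In (5), $O_t'=Q_t(z)$ does not depend on $\omega_t$. By (1), either $\psi_t(z)=Y_{t-1}$, or $z=1$ and $Q_t(z)=0$.
- In (6), $N_t'(s_t)=Q_t(Y_t)$ almost surely, because $\Delta$ has at most countably many jumps. Also $O_{t+1}'=Q_{t+1}(\Gamma_{t+1}(Y_t))$. Equality follows from (2).

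This proves the formula for $\mathsf U(\mathcal G)$, and Theorem 1 transfers it to $\mathsf P(\mathcal G^+)$.

*The benchmark.* By Step 3 of Appendix B, we may restrict attention to schemes that repeat the inherited contract, so that $D_t=0$ for $t\ge2$. Replace $Y_t$ by $Y_1$ for all $t\ge2$. Then (4) and (5) are trivial for these periods, and the proof of (6) is unchanged. The profit is thus at most $\sum_t\mathbb E^*[v_t(Y_1)]$. The period-1 contract of Section 5.2, with every $\Gamma_{1,j}$ replaced by the identity, attains this bound by the same check. ∎

## Appendix E Proof of Corollary 1

For $y\in[0,1]$, monotonicity of $\psi_t$ and (1) give

$$\mathbb E^*[\min\{Y_t,y\}\mid Y_{t-1}]=\psi_t\big(\min\{\Gamma_t(Y_{t-1}),y\}\big)=\min\{Y_{t-1},\psi_t(y)\}.$$

By induction, under Condition 1 alone,

$$\mathbb E^*\min\{Y_t,y\}=\Psi_t(y).\tag{7}$$

With linear costs, $v_t(y)=b_t(1-\gamma-\min\{y,1-\gamma\})$. Theorem 2 and (7) show that the stated expression equals $\mathsf U(\mathcal G)$. By Lemma 1 and Theorem 1, it remains to find an expiry rule for the optimal scheme with dates at most $T+1$.

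Here $X_j(y)=\mathbf 1\{y<1-\gamma\}$, and $\Gamma_{t,j}(y)$ is nondecreasing in $j$. Each schedule therefore serves exactly the periods $t,\dots,m-1$, for some $m\in\{t,\dots,T+1\}$. Put $e_t=\max\{m,t+1\}$. Then (E1) holds.

If $e_t=e_{t-1}$, then $e_{t-1}\ge t+1$, so the inherited contract serves exactly the periods $t,\dots,e_{t-1}-1$. The new schedule serves all of these, because $y(r)\le z$, and it serves none from $e_t$ on. Hence $\Delta(r)=0$ and the payment is zero. This gives (E2). ∎

## Appendix F Proof of Theorem 3

Let $\lambda$ and $\psi$ refer to the common law of the later shocks. As $\omega\uparrow\bar\omega$ we have $\lambda(\omega)\sim(\bar\omega-\omega)/\bar\omega$. Since $\lambda$ is monotone, $\mathbb P^*(\lambda\le\theta)\sim\bar\omega^2\bar w\,\theta$ as $\theta\downarrow0$. With $\alpha=\bar\omega^2\bar w/2$, it follows that

$$y-\psi(y)=\int_0^y\mathbb P^*(\lambda\le\theta)\,d\theta\sim\alpha y^2.$$

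For $y\in(0,1]$ we have $0<\psi(y)<y$, so the iterates $\psi^{m}(y)$ decrease to zero. The expansion gives $1/\psi^{m+1}(y)-1/\psi^{m}(y)\to\alpha$, and hence $m\psi^m(y)\to1/\alpha$. Since $\lambda_1(\omega_1)>0$ almost surely, dominated convergence gives $\psi_1(y)/y\to1$ as $y\downarrow0$. Therefore

$$t\,\Psi_t(y)\to1/\alpha\qquad\text{for every }y\in(0,1].\tag{8}$$

*The shortfall.* Testing the maximizer at $0$ in the problem at $y'$, and conversely, gives $y'X(y')\le v(0)-v(y')\le y'X(0)$. Since $v$ and $X$ are nonincreasing, for each $y\in(0,1]$ we obtain

$$X(y)\min\{Y_t,y\}\le v(0)-v(Y_t)\le X(0)Y_t.\tag{9}$$

Take $\mathbb E^*$, apply (7) and (8), and then let $y\downarrow0$. Right-continuity of $X$ yields

$$t\,\mathbb E^*[v(0)-v(Y_t)]\to X(0)/\alpha.$$

Summing over $t$ proves the first claim.

*The rent.* By Appendix D, the rent is $\sum_t\mathbb E^*[Y_tX(Y_t)]$. By (7),

$$X(y)\big(\Psi_t(y)-y\,\mathbb P^*(Y_t>y)\big)\le\mathbb E^*[Y_tX(Y_t)]\le X(0)\Psi_t(1).$$

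Moreover, (7) and (8) give $\frac y2\,\mathbb P^*(Y_t>y)\le\Psi_t(y)-\Psi_t(y/2)=o(1/t)$. Letting $y\downarrow0$ as before, the $t$-th term of the rent is asymptotic to $X(0)/(\alpha t)$.

*The benchmark.* Theorem 2 gives $c=\mathbb E^*[v(0)-v(Y_1)]$. This is positive by (9), with $y$ small enough that $X(y)>0$. ∎

## Appendix G Proof of Proposition 2

*Upper bound.* Fix a mechanism, the agents' strategies and an agent $i$. Given the public history, the others' current tasks and exits are independent of his states, and their law does not depend on his current action. They can therefore be generated as a Borel function of the history and an independent uniform signal. Average his coupling payment over their current actions. He is then a date planner in a one-agent mechanism for $\mathcal G_i^+$. By Theorem 1, the profit from him is at most $\mathsf U(\mathcal G_i)$.

*Removing labels.* Fix $\eta\in(0,1)$ and modify each agent's optimal scheme. Multiply all schedules and payments by $1-\eta$. After a report $r$ in period $t$, add $\eta r/\bar s_t$ to the current task and $\eta b_tr^2/(2\bar s_t)$ to the payment.

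The added payoff is $\eta b_t(sr-r^2/2)/\bar s_t$. It is uniquely maximized at $r=s$, where it is nonnegative. So we again have a scheme, and truthful reporting is now uniquely optimal. The current task is strictly increasing in $r$, so it reveals the report. The report $r=0$ reproduces the inherited contract, and we use it as the action "decline".

*Removing the signal.* Apply the fixed-term transformation with alternating expiry dates. Close agent $i$'s offers after period $t$ if some other agent $j$ does not accept an offer in that period, or if his reports satisfy

$$W_{j,t}(r_{j,t}/r_{j,t-1})\le\varepsilon.$$

At every history, agent $i$ assigns this event probability at least $\varepsilon$, whatever he does. The contracts do not use the signal, so the incentive argument of Appendix A applies unchanged. Under obedient play, some agent's offers close early with probability at most $nT\varepsilon$. Let $\varepsilon\to0$ and then $\eta\to0$, using continuity of the costs. ∎

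## Appendix H Proof of Proposition 3

Let $Q=\sum_tb_tX_t(0)$. The task in period $t$ is always $X_t(0)$. The agent reports $r_1$ in period 1 and pays $r_1Q$. He reports $r_2$ in period 2. The expiry date is $T+2$ if $\xi_1\le\frac12$ and $r_2>\bar\omega_2r_1$, and it is $T+1$ otherwise. Set $\phi_1=0$. Leaving at any later date other than the expiry date costs $M$, charged as in Section 4.2. Take

$$M\ge2\bar\omega_1Q\max\{1,1/c\}.$$

From period 2 on, reports affect only the expiry date, which the agent then knows. Reporting truthfully and planning that date is therefore optimal.

In period 1, the truthful report with date $T+1$ has prospect zero. Quitting at once or overreporting gives at most zero. The remaining deviations are as follows.

- Any date $L\ge2$ other than $T+1$ incurs the fee with probability at least $\frac12$. Its prospect is at most $\bar\omega_1Q-M/2\le0$.
- A report $\beta s_1$ with $\beta<1$ and date $T+1$ incurs the fee with probability $\frac12(1-W_2(\beta\bar\omega_2))$, because $r_2$ is taken to be truthful. Its prospect is at most $(1-\beta)(\bar\omega_1Q-cM/2)\le0$.

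The mechanism thus passes the one-shot test. It implements the efficient tasks and leaves no rent. ∎
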